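# The Number of Reads Needed to Approximate Abundance-Based $k$-mer Distances, and Applications to Metagenomics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metagenomic datasets are routinely compared through distances computed from their $k$-mer counts. Sampling speeds up this comparison, but the guarantees of current sampling methods concern the frequent $k$-mers and do not extend to the distances, which may be determined by the infrequent ones.

We study how many of the $n$ equal-length reads of two datasets must be inspected, in the worst case, to approximate a distance within $\varepsilon$. We treat every distance that averages a Hölder continuous, non-affine function of the relative abundance of a $k$-mer in the two datasets. Let $K(\varepsilon)$ be $\ln(1/\varepsilon)$ plus the Fourier bandwidth needed to approximate this function within $\varepsilon$ on the log-ratio scale. We prove that a uniform sample of $O(nK(\Omega(\varepsilon))/\log n)$ reads suffices, for every $k$ and every read length. We also prove that every algorithm, even an adaptive one, needs $\Omega(\min\{n,nK(O(\varepsilon))/\log n\})$ reads, provided that $k\ge2\log_2 n$ and that reads have length at least $k\cdot\mathrm{poly}(1/\varepsilon)$. For standard distances the condition on the read length is unnecessary. Up to the trivial bound $n$, Bray-Curtis requires $\Theta(n/(\varepsilon\log n))$ reads, while the squared Hellinger and Jensen-Shannon distances require $\Theta(n\log(1/\varepsilon)/\log n)$. For Bray-Curtis we also give a one-pass algorithm that runs in time linear in the sample.

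## 1 Introduction

The counts of the substrings of length $k$, or *$k$-mers*, allow two sequencing experiments to be compared without assembly or reference genomes. In metagenomics the counts are summarized by *abundance-based distances*, such as Bray-Curtis, Hellinger, and Jensen-Shannon [2]. Exact counters [10] and hashing-based sketches [11] both scan every read.

Pellegrina, Pizzi, and Vandin [14] proposed to count only a random sample. Their algorithm SAKEIMA, and its successor SPRISS [19], which samples whole reads, approximate the *frequent* $k$-mers with rigorous guarantees. Their experiments indicate that distances can be estimated from the output. No guarantee on the distances follows, however, since most of a dataset may consist of infrequent $k$-mers. This leaves two questions: (i) whether the distance between two arbitrary datasets can be approximated from a vanishing fraction of their reads, and (ii) how that fraction depends on the distance.

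The closest results come from the estimation of unseen species [5,12,17]. The $L_1$ distance between two distributions on $N$ elements can be estimated from $\Theta(N/(\varepsilon^2\log N))$ independent draws [20,8]. For one finite population, Wu and Yang [21] analyzed the number of distinct elements. Jana, Polyanskiy, and Wu [7] estimated the abundance histogram with error $O(1/(p\log n))$ from a fraction $p$ of the population, which is optimal for constant $p$. Polyanskiy and Wu [16] express the risk of general separable functionals of independent observations through a convex program. In these sampling models an observation reveals a single element, whereas a read reveals many $k$-mers at once, with arbitrary dependencies and multiplicities. Eriksson [6] treats such set-valued samples for predicting the number of new species. To our knowledge, neither question has been answered for reads.

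**Our Contribution.** First, we give an algorithm for every distance defined by a Hölder continuous function of relative abundance. It samples a fraction $O(K/\log n)$ of the reads, where $K$ is a classical quantity of approximation theory that does not depend on $n$, $k$, or the read length. Second, we prove that $K$ is the right quantity *for each such distance individually*: when $k\ge2\log_2 n$ and reads are long enough, no adaptive algorithm does better, up to constant factors in the sample size and the accuracy (Theorem 1). Third, for the same $k$ and all read lengths, we obtain tight bounds for standard ecological distances. The dependence on the accuracy is exponentially worse for Bray-Curtis than for Jensen-Shannon (Theorem 2). Fourth, we give a one-pass algorithm for Bray-Curtis with explicit constants.

Several ingredients are borrowed. Adding noise and then extrapolating to zero noise is the SIMEX principle of Cook and Stefanski [3]. Analytic continuation in a half-plane was used to invert subsampling in [15,7]. The duality between polynomial approximation and moment matching is standard in lower bounds [21,16]. The new steps are a resampling of whole reads that can be extrapolated whatever the reads contain (Section 3.2), and a degree reduction and a symmetrization that turn any algorithm into a band-limited approximation of the distance (Section 4).

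## 2 Preliminaries

Let $\mathcal D_1,\mathcal D_2$ be bags of reads over an alphabet containing the symbols $0$ and $1$. There are $n$ reads in total, each of length $\ell+k-1$. Thus each read has $\ell$ occurrences of $k$-mers, and the total number of occurrences is $t=n\ell$. Let $w_{i,A}$ be the number of occurrences of the $k$-mer $A$ in read $i$, and let $a_A,b_A$ be the counts of $A$ in $\mathcal D_1,\mathcal D_2$.

### 2.1 Abundance-Based Distances and Approximations

**Definition 1.** For $\varphi:[-1,1]\to\mathbb R$, let $f(a,b)=(a+b)\,\varphi\big(\frac{a-b}{a+b}\big)$, with $f(0,0)=0$. The *distance defined by $\varphi$* is
$$\mathrm{dist}_\varphi(\mathcal D_1,\mathcal D_2)=\frac1t\sum_A f(a_A,b_A).$$

The main examples are the following. The last three coincide with the usual divergences between $k$-mer frequencies when the datasets have equal size.

| Distance | $\varphi(y)$ |
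|---|---|
| Bray-Curtis | $\lvert y\rvert$ |
| Squared Hellinger | $1-\sqrt{1-y^2}$ |
| Jensen-Shannon | $\frac12[(1+y)\ln(1+y)+(1-y)\ln(1-y)]$ |
| Triangular | $y^2$ |

We call $\varphi$ *admissible* if it is not affine and is Hölder continuous with some exponent $\alpha\in(0,1]$. The distance defined by an affine function depends only on the sizes of the datasets. We therefore subtract an affine function and rescale, so that from now on $\varphi(\pm1)=0$ and $|\varphi|\le1$.

The letters $C,c$ denote positive constants that depend only on $\varphi$ and may change between occurrences. Writing $|\cdot|$ for the $L_1$ norm, Hölder continuity gives
$$|f(v)-f(v')|\le C|v-v'|^\alpha(|v|+|v'|)^{1-\alpha}\qquad(v,v'\in\mathbb R_+^2).\tag{1}$$

**Definition 2.** An algorithm knows $k$, $\ell$, and the sizes of the datasets, and inspects reads by index, possibly adaptively. We denote by $Q_\varphi(\varepsilon)$ the least $m$ such that some randomized algorithm inspects at most $m$ reads and, on every input with $n$ reads, returns $\mathrm{dist}_\varphi$ within $\varepsilon$ with probability at least $2/3$.

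For a bounded function $g$ on $\mathbb R$, let $E_K(g)$ be its uniform distance from the bounded functions whose Fourier transform is supported in $[-K,K]$. We use the Favard-Akhiezer-Krein inequality [1, Ch. V]: for every integer $j\ge1$,
$$E_K(g)\le\tfrac\pi2K^{-j}\|g^{(j)}\|_\infty.\tag{2}$$

**Definition 3.** Let $\Phi(x)=\varphi(\tanh(x/2))$, so that $f(a,b)=(a+b)\Phi(\ln(a/b))$ for $a,b>0$. The *bandwidth* of $\varphi$ at accuracy $\varepsilon$ is
$$K_\varphi(\varepsilon)=\inf\{K\ge0:E_K(\Phi)\le\varepsilon\}+\ln(1/\varepsilon).$$

Our main result is the following.

**Theorem 1.** *For every admissible $\varphi$ there are $C,c>0$ such that the following holds for $n\ge C$ and $0<\varepsilon\le c$.*

- *(a) For all $k$ and $\ell$, we have $Q_\varphi(\varepsilon)\le C\min\{n,\ nK_\varphi(\varepsilon/C)/\ln n\}$, and uniform sampling attains this bound.*
- *(b) If $k\ge2\log_2n$, then $Q_\varphi(\varepsilon)\ge c\min\{n,\ n\ln(1/\varepsilon)/\ln n\}$ for all $\ell$.*
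- *(c) If moreover $\ell\ge k\varepsilon^{-1/\alpha}$, then $Q_\varphi(\varepsilon)\ge c\min\{n,\ nK_\varphi(C\varepsilon)/\ln n\}$.*

### 2.2 Limits of Simple Sampling-Based Algorithms

Suppose that $\mathcal D_1=\mathcal D_2$ and that no $k$-mer occurs twice in a dataset. The Bray-Curtis distance is $0$, and no $k$-mer is frequent. If each read is kept independently with probability $p$, the distance between the samples is close to $1-p$. The distance of the sample is therefore not a reliable estimate.

The estimators of [20,8] remove this bias using about $t/(\varepsilon^2\log t)$ independent positions. Once $\ell\ge\log t$, however, these positions fall in a constant fraction of all the reads.

## 3 Bounds and Algorithms for Distance Approximations

We first replace $f$ by a smooth function. We then show that its expectation under a suitable resampling is analytic in the amount of noise, and we extrapolate to zero noise.

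### 3.1 Smoothing the Distance

**Proposition 1.** *For every integer $K\ge1$ there is $\mu:\mathbb R\to\mathbb R$, with $\|\mu\|_\infty\le e^{CK}$, such that*
$$\tilde f(a,b)=\int_0^\infty\!\!\int_0^\infty\mu(\ln(s'/s))\,(a^2b+ab^2)\,e^{-sa-s'b}\,ds\,ds'\tag{3}$$
*is $e^{CK}$-Lipschitz on $\mathbb R_+^2$ and satisfies $|\tilde f-f|\le(4E_K(\Phi)+e^{-K})(a+b)$.*

*Proof.* Let
$$V(x)=\frac{\cos3Kx-\cos6Kx}{3\pi Kx^2}\Big(\frac{\sin x}{x}\Big)^K .$$
The first factor is the de la Vallée Poussin kernel. Its $L_1$ norm is at most $3$, and its Fourier transform is $1$ on $[-3K,3K]$ and $0$ outside $[-6K,6K]$. Hence $\|V\|_1\le3$ and $\hat V=1$ on $[-2K,2K]$. Convolution with $V$ therefore fixes the approximants in the definition of $E_K$, and $\Phi_K=V*\Phi$ satisfies $\|\Phi_K-\Phi\|_\infty\le4E_K(\Phi)$.

On the line $\operatorname{Im}x=\theta$ the first factor has $L_1$ norm at most $3e^{6K|\theta|}$, and $|\sin x/x|\le e^{|\theta|}\min\{1,1/|\operatorname{Re}x|\}$. So, for real $v$ and $|\theta|\le\pi$,
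$$|\Phi_K(v+i\theta)|\le3e^{7\pi K}\sup_{x\in\mathbb R}|\Phi(v-x)|\min\{1,|x|^{-K}\}.$$
This is at most $e^{CK}$. Since $\varphi(\pm1)=0$ gives $|\Phi(x)|\le Ce^{-\alpha|x|}$, it is at most $e^{-K}$ when $|v|\ge C'K$, for a large enough constant $C'$.

Put $\mu_0(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi_K(v+i\theta)\,d\theta$. This function is real, and $\hat\mu_0(\xi)=\hat\Phi_K(\xi)\sinh(\pi\xi)/(\pi\xi)$. The logistic density $e^x/(1+e^x)^2$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$, so its convolution with $\mu_0$ is $\Phi_K$. Let $\mu$ equal $\mu_0$ on $[-C'K,C'K]$ and $0$ elsewhere. This truncation changes the convolution by at most $e^{-K}$. Thus
$$\tilde f(a,b)=(a+b)\int\mu(v)\,\frac{e^vab}{(a+e^vb)^2}\,dv$$
has the stated error for $a,b>0$. Both $f$ and $\tilde f$ vanish on the axes.

For $|v|\le C'K$, the function $(a+b)e^vab/(a+e^vb)^2$ has gradient at most $e^{CK}$, which gives the Lipschitz bound. Finally, (3) follows from $(a+e^vb)^{-2}=\int_0^\infty se^{-s(a+e^vb)}ds$ and the substitution $s'=e^vs$. ∎

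### 3.2 Resampling Reads

For $\tau\ge0$, let $Z(\tau)$ be the random variable with probability generating function
$$g_\tau(u)=1-\frac{1-u}{1+\tau(1-u)}.$$
It is the size at time $\tau$ of a critical birth-and-death process [9]. It equals $0$ with probability $\tau/(1+\tau)$, and is otherwise geometric on $\{1,2,\dots\}$ with mean $1+\tau$. Its mean is $1$, its variance is $2\tau$, and $Z(0)=1$.

Replace each read $i$ by $Z_i(\tau)$ copies, independently, and let $a_A(\tau),b_A(\tau)$ be the resulting counts. A sample containing each read independently with probability $1/(1+T)$ allows us to simulate these counts for every $\tau\ge T$. An unsampled read gets no copies. A sampled read gets the geometric number of copies with probability $(1+T)/(1+\tau)$, and no copies otherwise.

**Proposition 2.** *For every $k$-mer $A$, the function $G_A(\tau)=\mathbb E\tilde f(a_A(\tau),b_A(\tau))$ extends continuously to $\operatorname{Re}\tau\ge-1/4$, is analytic in the interior, and satisfies*
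$$|G_A(\tau)|\le e^{CK}(1+|\tau|)^5(a_A+b_A).$$

*Proof.* Let $w_1,w_2,\dots$ be the nonzero multiplicities of $A$ in the reads of $\mathcal D_1$. Put $u_j=e^{-sw_j}$ and $L_1(s)=\prod_jg_\tau(u_j)$. For $\tau\ge0$ we have $L_1(s)=\mathbb Ee^{-sa_A(\tau)}$. Define $L_2$ in the same way for $\mathcal D_2$. By (3) and independence,
$$G_A(\tau)=-\iint\mu(\ln(s'/s))\,\big[L_1''(s)L_2'(s')+L_1'(s)L_2''(s')\big]\,ds\,ds'.\tag{4}$$

We bound this expression for complex $\tau$ with $\operatorname{Re}\tau\ge-1/4$ and $1+|\tau|\le R$. For $u\in[0,1)$ and $y=1/(1-u)\ge1$ we have $g_\tau(u)=1-1/(y+\tau)$, and so
$$|g_\tau(u)|^2=1-\frac{2y+2\operatorname{Re}\tau-1}{|y+\tau|^2}\le1-\frac1{2yR^2}.$$
Hence $|g_\tau(u)|\le\gamma(u)$, where $\gamma(u)=1-(1-u)/(4R^2)\in[3/4,1]$. Since $|1+\tau(1-u)|\ge3/4$, the first two derivatives of $g_\tau(u_j)$ in $s$ have moduli at most $2w_ju_j$ and $5Rw_j^2u_j$. Let
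$$N(s)=\sum_jw_ju_j\prod_{i\ne j}\gamma(u_i)=-4R^2\frac{d}{ds}\prod_j\gamma(u_j),$$
so that $\int_0^\infty N\le4R^2$. The product rule gives $|L_1'|\le2N$ and $|L_1''|\le(5R+16/3)a_AN$. Therefore
$$\int_0^\infty|L_1'|\le8R^2,\qquad\int_0^\infty|L_1''|\le44R^3a_A.$$
The same bounds hold for $L_2$, with $b_A$ in place of $a_A$. The integrand in (4) is thus dominated uniformly on bounded sets of $\tau$, which gives the extension. Taking $R=1+|\tau|$ gives the bound. ∎

The bound is proportional to $a_A+b_A$, however the occurrences of $A$ are spread over the reads. This is why the sample size will not depend on $\ell$.

### 3.3 An Algorithm to Approximate Abundance-Based Distances

For an integer $d\ge1$ and $j=1,\dots,d$, let
$$\tau_j=T\Big(1+\frac jd\Big),\qquad c_j=(1+\tau_j)^{-6}\prod_{i\ne j}\frac{\tau_i}{\tau_i-\tau_j}.$$

> **Algorithm 1.** *Input:* $\mathcal D_1,\mathcal D_2$, the function $\varphi$, and parameters $K,d,T$.
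> 1. Sample each read independently with probability $1/(1+T)$.
> 2. For $j=1,\dots,d$, simulate the counts $a_A(\tau_j),b_A(\tau_j)$ from the sample.
> 3. Compute $Y_j=\frac1t\sum_A\tilde f(a_A(\tau_j),b_A(\tau_j))$.
> 4. Return $Y=\sum_jc_jY_j$.

**Proposition 3.** *There is $C_1$, depending only on $\varphi$, such that for $T\ge1$,*
$$\mathbb E|Y-\mathrm{dist}_\varphi|\le4E_K(\Phi)+e^{-K}+e^{C_1K}\Big(e^{-d/(9T)}+11^d\sqrt{T/n}\Big).$$

*Proof.* Let $G=\frac1t\sum_AG_A$. By Proposition 1, $G(0)$ is within $4E_K(\Phi)+e^{-K}$ of the distance. Consider
$$\frac{G(\tau)}{\tau(1+\tau)^6}\prod_j\frac{\tau_j}{\tau_j-\tau}.$$
Its residues in $\operatorname{Re}\tau>-1/4$ sum to $G(0)-\sum_jc_jG(\tau_j)=G(0)-\mathbb EY$. By Proposition 2 it is $O(|\tau|^{-2})$ at infinity, so this sum is given by its integral along $\operatorname{Re}\tau=-1/4$. On that line each factor of the product has modulus at most $(1+1/(8T))^{-1}\le e^{-1/(9T)}$. Hence $|G(0)-\mathbb EY|\le e^{CK-d/(9T)}$.

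Changing $Z_i(\tau_j)$ by one changes $Y_j$ by at most $e^{CK}/n$. The Efron-Stein inequality [4] then gives $\operatorname{Var}Y_j\le e^{CK}T/n$. Finally,
$$\sum_j|c_j|\le\sum_j\frac{(2d)^{d-1}}{(j-1)!\,(d-j)!}\le(4e)^d\le11^d,$$
and the triangle inequality completes the proof. ∎

*Proof of Theorem 1(a).* Take $K=\lceil K_\varphi(\varepsilon/70)\rceil$, $d=\lfloor(\ln n)/10\rfloor$, and $T=d/(9(C_1+1)K)$. If $T<1$, then $K\ge c\ln n$, and we inspect every read.

Otherwise $(C_1+1)K\le d/9$ and $T\le d$. For large $n$, Proposition 3 then bounds the expected error by $4E_K(\Phi)+3e^{-K}\le\varepsilon/10$. We abort if the sample has more than $10n/T=O(nK/\ln n)$ reads. Two applications of Markov's inequality give success probability at least $0.8$. ∎

## 4 Lower Bounds for Adaptive Algorithms

Throughout this section $k\ge2\log_2n$ and $n$ is large. We take $n$ even and use datasets of $n/2$ reads each. For odd $n$ one adds a known filler read.

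### 4.1 From Algorithms to Polynomials of Low Degree

Fix an integer $\Lambda\ge1$. A *type* is a pair $(i,w)$, where $i\in\{1,2\}$ is a dataset and $w\in\{1/\Lambda,2/\Lambda,\dots,1\}$ is a weight. For a bag $S$ of types, let $a(S),b(S)$ be its total weights in the two datasets, and let $F(S)=f(a(S),b(S))$. Note that $|F(S)|\le|S|$.

A *polynomial of degree at most $r$* is a polynomial in the numbers of elements of $S$ of each type. Equivalently, it has the form
$$P(S)=\sum_{J\subseteq S,\ |J|\le r}\pi(J),$$
where the elements of $S$ are regarded as distinct and $\pi(J)$ depends only on the types in $J$. Put $\zeta=0$ if $\Lambda=1$, and $\zeta=C(k/\ell)^\alpha$ otherwise.

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Suppose that $Q_\varphi(\varepsilon)\le Mn/\ln n$, where $1\le M\le(\ln n)/30$. Let $r,h$ be positive integers with $h\le\ln^2n/(30M)$ and $r^2\ge2C_0Mh$. Then some polynomial $P$ of degree at most $r$ satisfies, for all $|S|\le h$,*
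$$|F(S)-P(S)|\le\eta:=18h\,(\varepsilon+\zeta+n^{-1/3})+(C_0Mh/r^2)^r.$$

*Proof.* Let $m=\lfloor Mn/\ln n\rfloor$, $D=\lceil2\ln n\rceil$, and $B=\lfloor D\ln n/(30M)\rfloor$. Then $\max\{D,h\}\le B\le\ln^2n$ and $D^2/B\le180M$. Define
$$\delta=\min_P\ \max_{1\le|S|\le B}\frac{|F(S)-P(S)|}{|S|}\le1,$$
where $P$ has degree at most $D$ and $P(\emptyset)=0$. We first show that
$$\delta\le18(\varepsilon+\zeta+n^{-1/3}),\tag{5}$$
and then reduce the degree from $D$ to $r$.

*Two distributions on bags.* By linear programming duality there is a signed measure $\omega$ on the bags with $1\le|S|\le B$ that annihilates these polynomials and satisfies $\sum|\omega(S)||S|\le1$ and $\sum\omega(S)F(S)=\delta$. Complete its positive and negative parts to probability distributions $\nu_+,\nu_-$ by placing the remaining mass on the empty bag. The two distributions give equal expectations to all polynomials of degree at most $D$. Both have $\mathbb E|S|\le1$, and their expectations of $F$ differ by $\delta$.

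*From bags to datasets.* Let $N=\lfloor n/8\rfloor$. Since $2^k/k\ge n$, there are nonconstant binary words $u_1,\dots,u_N$ of length $k$, none a rotation of another. Draw $S_1,\dots,S_N$ independently from $\nu_+$, or from $\nu_-$.

For each element $(i,w)$ of $S_j$, add one read to $\mathcal D_i$. It consists of the first $\lfloor w\ell\rfloor+k-1$ symbols of $u_ju_j\cdots$, padded to full length with the symbol $i-1$. Complete $\mathcal D_i$ with *filler* reads made only of that symbol, and order its reads uniformly at random. By Hoeffding's inequality, $\sum_j|S_j|\le n/4$ except with probability $e^{-\Omega(n/B^2)}$. If the reads do not fit, use an arbitrary input.

We claim that $\mathrm{dist}_\varphi$ is within $\zeta$ of $\frac1n\sum_jF(S_j)$. If $\Lambda=1$, the two are equal, because $f$ is homogeneous and vanishes on the axes. In general, consider an idealized read that spreads mass $w\ell$ uniformly over the rotations of $u_j$ and puts the remaining mass on the constant $k$-mer of its dataset. Equality holds for idealized reads. The count vector of each actual read is within $4k$ of the idealized one in $L_1$ norm, so (1) and Hölder's inequality prove the claim.

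By Chebyshev's inequality, $\frac1n\sum_jF(S_j)$ is within $n^{-1/3}$ of its mean with probability $1-o(1)$. The two means differ by at least $\delta/9$.

*Indistinguishability.* Since the order of the reads is random, any adaptive algorithm can be simulated from the first $m$ reads of each dataset. We call these reads the *view*. Switch the law of the bags from $\nu_+$ to $\nu_-$, one bag at a time.

When switching $S_j$, condition on the other bags, whose total size we may assume to be at most $n/4$. Generate the order by reserving $B$ random positions in each dataset. The reads of $S_j$ go to random reserved positions, those of the other bags go to random unreserved positions, and all remaining positions hold fillers.

The probability that $D$ or fewer given reserved positions have given contents is a polynomial in $S_j$ of degree at most $D$. The switch can therefore affect the law of the view only if the view contains more than $D$ reserved positions. This has probability at most
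$$\binom{2B}{D+1}\Big(\frac{2m}n\Big)^{D+1}\le\Big(\frac{4e}{30}\Big)^{D+1}\le n^{-2}.$$
Summing over $j$, the two views have total variation distance $o(1)$. If (5) failed, the algorithm would distinguish them with advantage $1/3-o(1)$. This proves (5).

*Degree reduction.* Let $P$ attain $\delta$, so that $|P(S)|\le2|S|$ for $|S|\le B$. Fix types $\theta_1,\dots,\theta_j$, with $j\le D$. For $I\subseteq\{1,\dots,j\}$, let
$$\Sigma_I=\sum_{i_1,\dots,i_j\in I}\pi(\theta_{i_1},\dots,\theta_{i_j}).$$
For nonempty $I$, form a random bag from $B$ independent slots. Each slot is occupied with probability $q$, by $\theta_i$ for a uniform $i\in I$. Then $\mathbb EP(S)/q$ is a polynomial in $q$ of degree less than $D$, bounded by $2B$ on $[0,1]$. Its coefficient of $q^{j-1}$ is $\binom Bj|I|^{-j}\Sigma_I$.

By V. Markov's inequality [18], a polynomial of degree at most $D$ bounded by $1$ on $[0,1]$ has its coefficient of $q^i$ bounded by $(4D^2)^i/(2i)!$. Using $\binom Bj\ge(B/j)^j$, we get
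$$|\Sigma_I|\le\frac{2j^{2j}(4D^2/B)^{j-1}}{(2j-2)!}\le(CM)^j,$$
with $C$ absolute. Inclusion-exclusion gives $j!\,\pi(\theta_1,\dots,\theta_j)=\sum_I(-1)^{j-|I|}\Sigma_I$. Hence $|\pi(J)|\le(2CM)^j/j!$ whenever $|J|=j$.

For $|S|\le h$, the terms of $P(S)$ with $|J|=j$ therefore sum in absolute value to at most
$$\binom hj\frac{(2CM)^j}{j!}\le\Big(\frac{C_0Mh}{j^2}\Big)^j.$$
Deleting all terms with $j>r$ changes $P(S)$ by at most $(C_0Mh/r^2)^r$. Together with (5), this proves the proposition. ∎

From now on let $M=\max\{1,Q_\varphi(\varepsilon)\ln n/n\}$. We may assume that $M\le c\ln n$ for a small constant $c$, since otherwise $Q_\varphi(\varepsilon)=\Omega(n)$ and the lower bounds hold. Proposition 4 then applies when $h$ is a fixed multiple of $r$ and $r$ is a large fixed multiple of $M$.

### 4.2 A Bound for All Read Lengths

*Proof of Theorem 1(b).* Apply Proposition 4 with $\Lambda=1$ and $h=2r$. We obtain an ordinary polynomial $P(a,b)$ of degree at most $r$ that is within $\eta$ of $f$ at the nonnegative integer points with $a+b\le2r$. Since $f$ is homogeneous, $R(a,b)=P(2a,2b)-2P(a,b)$ is bounded by $3\eta$ at the points with $a+b\le r$.

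For a polynomial, let $\|\cdot\|$ be the sum of the absolute values of its monomials at $(r,r)$. In Newton's expansion $R=\sum_{i+j\le r}R_{ij}\binom ai\binom bj$, the finite differences satisfy $|R_{ij}|\le3\eta2^r$. Also $\|\binom ai\|=\binom{r+i-1}i\le4^r$. Thus $\|R\|\le C^r\eta$.

The homogeneous part of $R$ of degree $j$ is $2^j-2$ times that of $P$. Hence $P$ differs from its linear part by at most $C^r\eta$ in norm. Restricting to $a+b=r$, we find that $\varphi$ is within $(1+C^r)\eta/r$ of an affine function at $r+1$ equally spaced points of $[-1,1]$. As $\varphi$ is continuous and not affine, there is $C_2$ such that $\eta\ge C_2^{-r}$ for all large $r$.

Take $r=\lceil CM\rceil$, with $C$ so large that the second term of $\eta$ is at most $C_2^{-r}/2$. It follows that $\varepsilon+n^{-1/3}\ge e^{-C_3M}$ for some $C_3$. Since $M\le c\ln n$, the right side is at least $2n^{-1/3}$. Therefore
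$$\varepsilon\ge n^{-1/3}\qquad\text{and}\qquad\ln(1/\varepsilon)\le CM.\tag{6}$$
For small $\varepsilon$ this forces $M>1$, so that $Q_\varphi(\varepsilon)=Mn/\ln n$, and (b) follows. ∎

### 4.3 The Bandwidth Is Necessary

The idea is to split the counts of a $k$-mer at random among many reads. A polynomial of low degree sees only a few of them at a time, so its expectation is a very smooth function of the log-ratio.

*Proof of Theorem 1(c).* Take $\Lambda\ge\varepsilon^{-1/\alpha}$, $h=5r$, and $r=\lceil CM\rceil$. By (6), we can choose $C$ so large that $2^{-r}\le\varepsilon$. The assumption on $\ell$ gives $\zeta\le C\varepsilon$. Proposition 4 and (6) then give a polynomial $P$ of degree at most $r$ with $|P-F|\le Cr\varepsilon$ on bags of size at most $5r$. By Möbius inversion its coefficients satisfy $|\pi(J)|\le Cr2^r$.

*Random splitting.* Let $a,b>0$ with $a+b=r$. Split each of $a$ and $b$ into $2r$ *pieces*, independently, with proportions uniform on the simplex. Convert a piece of size $w$ into $\lfloor w\rfloor$ types of weight $1$ and one type whose weight is the remainder rounded down to a multiple of $1/\Lambda$. Omit the latter if its weight is zero. The resulting bag $S$ has size at most $5r$, and the rounding loses at most $4r/\Lambda$ of weight. By (1),
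$$|\mathbb EP(S)-f(a,b)|\le Cr\varepsilon.\tag{7}$$

Group the terms $\pi(J)$ of $P(S)$ according to the set of pieces from which $J$ comes. This writes $P(S)$ as a sum of at most $2^{4r}$ functions, each depending on at most $r$ pieces and bounded by $C^r$. Extend each function by zero to arguments whose total exceeds $r$. We may regard each function as depending on exactly $r$ pieces of $a$ and $r$ pieces of $b$.

Any $r$ pieces of $a$ have total $a\beta$, where $\beta\sim\mathrm{Beta}(r,r)$ is independent of their relative proportions. The same holds for $b$. Averaging over the relative proportions gives
$$\mathbb EP(S)=H(\ln a,\ln b),\qquad H(u,v)=\mathbb E\,\Psi(u+\ln\beta,\ v+\ln\beta'),$$
where $\beta,\beta'$ are independent $\mathrm{Beta}(r,r)$ variables, $|\Psi|\le C^r$, and $\Psi$ does not depend on $a,b$.

*Smoothness.* Let $\kappa_{p,q}(u)\propto e^{pu}(1-e^u)^{q-1}$, for $u<0$, be the density of the logarithm of a $\mathrm{Beta}(p,q)$ variable. For $q\ge2$ it is absolutely continuous on $\mathbb R$, and
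$$\kappa_{p,q}'=p\,(\kappa_{p,q}-\kappa_{p+1,q-1}).$$
Hence $\|\kappa_{r,r}^{(j)}\|_1\le(4r)^j$ for $j\le r-1$. Every partial derivative of $H$ of order $j\le r-1$ is therefore bounded by $C^r(4r)^j$.

Let $z=e^x/(1+e^x)$ and $g(x)=H(\ln(rz),\ln(r(1-z)))/r$. By (7), $\|g-\Phi\|_\infty\le C\varepsilon$. We have $(\ln z)'=1-z$ and $(\ln(1-z))'=-z$. By induction, $rg^{(j)}$ is a linear combination of products of $z^i(1-z)^{j-i}$ with partial derivatives of $H$, and one more differentiation multiplies the resulting bound by at most $j+8r$. Thus $\|g^{(r-1)}\|_\infty\le C^r(9r)^{r-1}$.

By (2), $E_K(g)\le2^{-r}\le\varepsilon$ when $K$ is a large enough multiple of $r$. So $E_K(\Phi)\le C\varepsilon$ for some $K=O(M)$. With (6) this gives $K_\varphi(C\varepsilon)=O(M)$, which is (c). ∎

## 5 Application to Metagenomics: Ecological Distances

### 5.1 Tight Bounds for Standard Distances

**Theorem 2.** *Let $n$ be large, $\varepsilon$ at most a small constant, $k\ge2\log_2n$, and $\ell$ arbitrary. The number of reads needed for error $\varepsilon$ is*

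- *$\Theta(\min\{n,\ n/(\varepsilon\ln n)\})$ for the Bray-Curtis distance;*
- *$\Theta(\min\{n,\ n\ln(1/\varepsilon)/\ln n\})$ for the squared Hellinger, Jensen-Shannon, and triangular distances.*

*Proof.* For the last three distances, $\Phi$ is bounded and analytic in the strip $|\operatorname{Im}x|\le1$. Cauchy's estimates give $\|\Phi^{(j)}\|_\infty\le Cj!$, so (2) with $j=\lfloor K\rfloor$ gives $E_K(\Phi)\le Ce^{-cK}$. Parts (a) and (b) of Theorem 1 then match.

For Bray-Curtis, $\Phi$ is Lipschitz, so $E_K(\Phi)=O(1/K)$ and part (a) gives the upper bound. For the lower bound we keep the notation of Section 4. Apply Proposition 4 with $\Lambda=1$ and $h=3N$, where $N=\gamma r$ and $\gamma$ is a large integer constant. Here $f(a,b)=|a-b|-a-b$. The polynomial
$$\tfrac12\big(P(a+1,N)-2P(a,N)+P(a-1,N)\big)$$
is therefore within $2\eta$ of the indicator of $a=N$ on $\{1,\dots,2N-1\}$. By Paturi's theorem [13], approximating this indicator within $1/3$ requires degree $\Omega(N)$. Hence $\eta>1/6$ once $\gamma$ is large. Taking $r=\lceil CM\rceil$ makes the second term of $\eta$ at most $1/12$, and (6) then gives $M=\Omega(1/\varepsilon)$. ∎

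Other rates also occur. Let $\varphi(y)=|y|^\alpha$ with $0<\alpha<1$. Then $E_K(\Phi)=O(K^{-\alpha})$ by Jackson's theorem [1]. Conversely, take a nonzero even Schwartz function $\psi$ with $\hat\psi\ge0$ supported in $2\le|\xi|\le3$. Then
$$\|\psi\|_1E_K(\Phi)\ge\Big|\int\Phi(x/K)\psi(x)\,dx\Big|\sim(2K)^{-\alpha}\Big|\int|x|^\alpha\psi(x)\,dx\Big|.$$
The last integral is nonzero, because away from the origin the Fourier transform of $|x|^\alpha$ is a nonzero multiple of $|\xi|^{-1-\alpha}$. Under the conditions of Theorem 1(c), this distance thus needs $\Theta(\min\{n,n\varepsilon^{-1/\alpha}/\ln n\})$ reads.

### 5.2 A One-Pass Algorithm for the Bray-Curtis Distance

For Bray-Curtis the smoothing step can be skipped. Keep the nodes $\tau_j=T(1+j/d)$, and let $X_A(\tau)=a_A(\tau)-b_A(\tau)$. With $H_d=\sum_{j=1}^d1/(d+j)\ge1/2$, define
$$c_j^*=\frac1{H_d^2(d+j)^2}\prod_{i\ne j}\frac{2d+i+j}{i-j}.$$

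> **Algorithm 2.** *Input:* $\mathcal D_1,\mathcal D_2$ and parameters $d,T$.
> 1. Sample each read independently with probability $1/(1+T)$, and scan the sample.
> 2. When a $k$-mer $A$ is first met, draw an independent uniform index $j(A)\in\{1,\dots,d\}$.
> 3. Maintain only $X_A(\tau_1)$ and $X_A(\tau_{j(A)})$, drawing each $Z_i(\tau_j)$ when it is first needed.
> 4. Return $\frac1t\sum_A\big[\,|X_A(\tau_1)|+d\,c^*_{j(A)}\big(|X_A(\tau_{j(A)})|-|X_A(\tau_1)|\big)\big]$.

Once the coefficients are computed, the algorithm performs $O(1)$ hash table operations, arithmetic operations, and random draws per sampled $k$-mer occurrence.

**Proposition 5.** *For all $T>0$ and $d\ge1$, the expected error of Algorithm 2 is at most $8T/d+6\cdot22^d\sqrt{dT/n}$.*

*Proof.* Fix $A$, and let $w_j$ be its nonzero multiplicities in the reads, with a minus sign for reads of $\mathcal D_2$. Let $G(\tau)=\mathbb E|X_A(\tau)|$. The identity $|x|=\frac1\pi\int_{\mathbb R}(1-\cos\theta x)\theta^{-2}d\theta$ gives
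$$G(\tau)-G(0)=\frac1\pi\int_{\mathbb R}\Big(\prod_jg_0(e^{i\theta w_j})-\prod_jg_\tau(e^{i\theta w_j})\Big)\frac{d\theta}{\theta^2}.$$
For $u=e^{i\theta w}$, write $y=1/(1-u)=\frac12+iv$, where $v=\frac12\cot(\theta w/2)$. If $\operatorname{Re}\tau\ge0$, then $|g_\tau(u)|\le1$ and $|g_\tau(u)-g_0(u)|=|\tau|/(|y||y+\tau|)$. The integral therefore extends $G$ analytically to $\operatorname{Re}\tau>0$.

Since $\sum_{m\in\mathbb Z}(x+2\pi m)^{-2}=1/(4\sin^2(x/2))$, the map $\theta\mapsto v$ carries $d\theta/\theta^2$ to $|w|\,dv$. By Cauchy-Schwarz, $\int dv/(|y||y+\tau|)\le2\pi$. Telescoping the products gives
$$|G(\tau)-G(0)|\le2|\tau|(a_A+b_A).$$

Let $\rho=T/d$, $\Omega=\sum_j2/\tau_j\ge1/\rho$, and $R(\tau)=\prod_j(\tau_j+\tau)/(\tau_j-\tau)$. The residues of $R(\tau)/\tau^3$ are $\Omega^2/2$ at $0$ and $-\Omega^2c_j^*/2$ at $\tau_j$. They sum to zero, so $\sum_jc_j^*=1$. On the line $\operatorname{Re}\tau=\rho$ we have $|R|\le\prod_j\frac{d+j+1}{d+j-1}\le4$. Integrating $(G(\tau)-G(0))R(\tau)/\tau^3$ along this line gives
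$$\Big|\sum_jc_j^*G(\tau_j)-G(0)\Big|\le\frac{8(a_A+b_A)}{\pi\Omega^2}\int_{\mathbb R}\frac{dx}{\rho^2+x^2}\le8\rho\,(a_A+b_A).$$
Summing over $A$ bounds the bias by $8T/d$.

Given the variables $Z_i$, the mean of the output is $\sum_jc_j^*\frac1t\sum_A|X_A(\tau_j)|$. As in Proposition 3, we have $\sum_j|c_j^*|\le(8e)^d\le22^d$, and Efron-Stein bounds the standard deviation of this conditional mean by $2\cdot22^d\sqrt{T/n}$. The expected conditional variance is at most
$$\frac d{t^2}\sum_j(c_j^*)^2\sum_A\mathbb E\big(X_A(\tau_j)-X_A(\tau_1)\big)^2\le\frac{16\,dT\,22^{2d}}{t^2}\sum_{i,A}w_{i,A}^2\le\frac{16\,dT\,22^{2d}}n.$$
Adding the bias and the two standard deviations proves the claim. ∎

For $1/\ln n\le\varepsilon\le1$ and large $n$, take $d=\lfloor(\ln n)/8\rfloor$ and $T=\varepsilon d/100$. The expected error is then at most $\varepsilon/10$, and the algorithm uses $O(n/(\varepsilon\ln n))$ reads and $O(t/(\varepsilon\ln n))$ operations in expectation.

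## 6 Conclusion

For any fixed accuracy, every admissible abundance-based distance can be approximated from an $O(1/\log n)$ fraction of the reads, with no assumption on their content. For $k\ge2\log_2n$ and long enough reads, the dependence on the accuracy is given by the bandwidth of the distance on the log-ratio scale. Bray-Curtis is exponentially more demanding in this respect than Jensen-Shannon, at every read length, because of its corner at equal abundances.

The results concern the worst case, and we have not evaluated the algorithms experimentally or optimized their constants. For general distances on short reads, Theorem 1 gives an upper bound and a logarithmic lower bound that need not match.
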